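\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\widehat{\mathbb{E}}_n}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\wh}{\widehat}
\newcommand{\DSQ}{\mathrm{DSQ}}
\newcommand{\EZ}{\mathrm{EZ}}
\newcommand{\EPRM}{\mathrm{EPRM}}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Optimistic Rates for\\ Learning from Label Proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Learning from Label Proportions (LLP), training examples arrive in bags of size $k$, and each bag carries just its fraction of positive labels. \citet{li2024} showed that two learning rules, the debiased square loss and EasyLLP, attain optimistic rates over every VC class. We give a short proof of both results from Sauer's lemma and basic probability. The main observation is that the debiased square loss rule is ordinary empirical risk minimization for a nonnegative loss with one extra scalar parameter. The proof has explicit constants and replaces the factor $k^2$ in both bounds by $k$. The same method shows that EasyLLP keeps its optimistic rate without sample splitting, and it removes the side conditions from the realizable guarantee for Empirical Proportional Risk Minimization.
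\end{abstract}

\section{Introduction}

Learning from Label Proportions (LLP) asks for an accurate classifier of individual examples when labels are available only as averages over groups. This happens, for instance, when labels are aggregated for privacy. A natural goal is an \emph{optimistic rate}: one excess risk bound that decays like $1/\sqrt n$ in general and like $1/n$ when the best classifier makes no errors. \citet{li2024} established such rates for LLP using local Rademacher complexities. This paper gives an elementary proof.

\paragraph{Problem Formulation.}
Let $\cD$ be a distribution on $\cX\times\{0,1\}$, and let $\cF\subseteq\{0,1\}^{\cX}$ have VC dimension $d<\infty$. A \emph{labeled bag} is a tuple $Z=((x_j,y_j))_{j=1}^k\sim\cD^k$, and its label proportion is $\alpha=\frac1k\sum_j y_j$. From each of $n$ independent labeled bags $Z_1,\dots,Z_n$, the learner sees the instances and the label proportion. Its output is judged by comparing
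\[
\cL(f)=\Prob_{(x,y)\sim\cD}[f(x)\ne y]\qquad\text{with}\qquad L^\star=\inf_{f\in\cF}\cL(f).
\]

\paragraph{Notation.}
For a function $g$ of a labeled bag, write $\E g=\E[g(Z)]$ and $\En g=\frac1n\sum_i g(Z_i)$. Let $p=\Prob[y=1]$. The bag average and the bag residual of $f$ are
\[
\bar f=\frac1k\sum_{j=1}^k f(x_j),\qquad u_f=\bar f-\alpha=\frac1k\sum_{j=1}^k\big(f(x_j)-y_j\big).
\]
For a confidence parameter $\delta\in(0,1)$, our bounds are stated in terms of
\begin{equation}\label{eq:r}
r=\frac{20k\,\big((d+1)\log(2nk+1)+\log(1/\delta)\big)}{n}.
\end{equation}
Logarithms are natural, and $\widetilde O$ suppresses factors polylogarithmic in $n$ and $k$. Learning rules may break ties arbitrarily. We make the customary assumption that the suprema and minimizers below are measurable.

\subsection{Our Contributions}

The main results of \citet{li2024}, Theorems 2 and 3 in the arXiv version, say that with probability at least $1-\delta$ each of the debiased square loss and EasyLLP rules satisfies
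\begin{equation}\label{eq:old}
\cL(\wh f)\le L^\star+\widetilde O\bigg(\frac{k^2(d+\log(1/\delta))}{n}+\sqrt{\frac{L^\star k^2(d+\log(1/\delta))}{n}}\bigg).
\end{equation}
For the same rules, and for all $n,k\ge1$, we prove
\[
\cL(\wh f)\le L^\star+8r+8\sqrt{rL^\star}.
\]
This gives \eqref{eq:old} with $k$ in place of $k^2$.

\paragraph{One Deviation Bound (Section~\ref{sec:tools}):}
The original analysis rests on a modification of a localization theorem of \citet{bousquet2002}. It involves Talagrand's inequality, peeling, contraction, a sub-root fixed point, Dudley's integral and covering numbers of VC classes. We replace all of these by one symmetrization argument, proved in full.

\paragraph{Debiased Square Loss (Section~\ref{sec:dsq}):}
This objective is not an average over bags, since it subtracts the square of a sample mean. \citet{li2024} therefore prove separate uniform bounds for the square loss and for the correction, and then recombine them. We show that the objective equals
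\[
\min_{c}\ \En\big[u_f^2+(k-1)(u_f-c)^2\big].
\]
The rule thus minimizes an average of nonnegative losses over pairs $(f,c)$, and the correction needs no analysis of its own.\footnote{This also avoids a step of the original argument that needs repair. The treatment of the correction in Appendix C of \citet{li2024} uses the condition $\E(f(x)-y)^2\le|\E f(x)-p|$, which fails when $f$ makes errors of both kinds.}

\paragraph{EasyLLP (Section~\ref{sec:ez}):}
Like \citet{li2024}, we subtract the loss of a comparator. Conditioning on one example in the bag then gives both moments that we need.

\paragraph{Two By-products (Sections~\ref{sec:ez} and~\ref{sec:eprm}):}
EasyLLP keeps its optimistic rate when $p$ is estimated on the training bags themselves. The fast rate for Empirical Proportional Risk Minimization (EPRM) holds for every bag size. Both facts were conjectured by \citet{li2024}, and neither is needed for the main results.

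\subsection{Related Work}

\paragraph{Learning from Label Proportions.}
EPRM is due to \citet{yu2014}, and EasyLLP to \citet{busa2023}. A debiased square loss with a slow rate appears in \citet{chen2023}. Two later papers obtain a better dependence on $k$ than ours by changing the learning rule, and state their guarantees for finite classes. \citet{busa2025} minimize a clipped square loss, and \citet{applebaum2025} run a median-of-means tournament. The loss of \citet{busa2025}, which before clipping is $k(u_f-\E u_f)^2+(\E u_f)^2$, is the closest precursor of ours. They center the residual at a known or estimated mean. We leave the center free, so there is no estimation error to track. For VC classes, \citet{chen2026} prove a slow rate for a rule that on bags has the form of EasyLLP with an empirical class prior, using a uniform Hanson--Wright inequality.

\paragraph{Optimistic Rates.}
The techniques in Section~\ref{sec:tools} are known, and we claim no novelty for them. Ghost samples originate with \citet{vc1971}. Exponential moment bounds over random swaps appear in \citet{audibert2004}, \citet{catoni2007} and \citet{grunwald2021}. Localization through a negative quadratic term is developed by \citet{liang2015} and \citet{zhivotovskiy2016}. The hypothesis of Lemma~\ref{lem:rate} is the Bernstein condition \citep{bartlett2006} with an additive constant, as in \citet{li2024}. Finally, writing a variance as a minimum over centers is a textbook device, used for example in risk-sensitive learning \citep{lee2020}. To our knowledge, its application to the debiased square loss is new.

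\section{Technical Background for Optimistic Rates}\label{sec:tools}

Say that a class $\cG$ of functions of a labeled bag has \emph{at most $N$ patterns} if it has at most $N$ distinct restrictions to any $2n$ labeled bags. Sauer's lemma \citep{sauer1972} states that $\cF$ has at most $\sum_{i\le d}\binom mi$ restrictions to any $m$ points. This sum is at most $(m+1)^d$, and at most $(em/d)^d$ when $m\ge d\ge1$. We always apply it with $m=2nk$.

\begin{lemma}\label{lem:dev}
Let $\cG$ be a class of $[-1,1]$-valued functions with at most $N$ patterns. With probability at least $1-\delta$, every $g\in\cG$ satisfies
\[
\E g\le\En g+\E g^2+\frac{10\log(N/\delta)}{n}.
\]
\end{lemma}

\begin{proof}
For $s,t\in[-1,1]$, let $\phi(s,t)=((1-s)s-t)/10$. Then $\phi(s,t)+\phi(t,s)=-(s^2+t^2)/10$, while Cauchy--Schwarz gives $\phi(s,t)^2\le5(s^2+t^2)/100$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get
\begin{equation}\label{eq:two}
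\tfrac12\big(e^{\phi(s,t)}+e^{\phi(t,s)}\big)\le1.
\end{equation}
Let $Z_1',\dots,Z_n'$ be an independent copy of the sample. Jensen's inequality, applied to the expectation over this copy, gives
\[
\E\exp\Big(\frac n{10}\sup_{g\in\cG}\big(\E g-\E g^2-\En g\big)\Big)
\le\E\sup_{g\in\cG}\prod_{i=1}^n e^{\phi(g(Z_i'),\,g(Z_i))}.
\]
The right side does not change if we swap each pair $(Z_i,Z_i')$ independently with probability $1/2$. Condition on the $2n$ bags before swapping. The supremum is at most a sum of $N$ products, one for each pattern. By \eqref{eq:two}, each product has mean at most $1$ over the swaps. So the right side is at most $N$, and Markov's inequality finishes the proof.
\end{proof}

Rescaling turns this bound into an optimistic rate.

\begin{lemma}\label{lem:rate}
Let $L_0\ge0$. Suppose that $\cG$ has at most $(2nk+1)^{d+1}$ patterns, and that every $g\in\cG$ satisfies
\[
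|g|\le4k\qquad\text{and}\qquad\E g^2\le4k\,(\E g+2L_0).
\]
With probability at least $1-\delta$, every $g\in\cG$ with $\En g\le0$ has $\E g\le8r+8\sqrt{rL_0}$.
\end{lemma}

\begin{proof}
Let $\lambda=1/(2+\sqrt{L_0/r})$. Apply Lemma~\ref{lem:dev} to the functions $\lambda g/(4k)$ and multiply by $4k/\lambda$. When $\En g\le0$, this gives
\[
\E g\le\frac{\lambda}{4k}\E g^2+\frac{2r}{\lambda}\le\lambda(\E g+2L_0)+\frac{2r}{\lambda}.
\]
As $\lambda\le1/2$, we conclude that $\E g\le4\lambda L_0+4r/\lambda\le8r+8\sqrt{rL_0}$.
\end{proof}

\paragraph{The Comparator.}
In Sections~\ref{sec:dsq} and~\ref{sec:ez}, we fix any $f_0\in\cF$ and prove each bound with $L_0=\cL(f_0)$ in place of $L^\star$. This suffices even if the infimum $L^\star$ is not attained. Along comparators with $L_0\downarrow L^\star$, the events on which the bounds hold decrease to the event for $L^\star$, so the lower bound on their probability passes to the limit.

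\section{Debiased Square Loss}\label{sec:dsq}

The rule $\wh f_{\DSQ}$ of \citet{li2024} minimizes, over $f\in\cF$,
\[
\wh L_{\DSQ}(f)=k\,\En[u_f^2]-(k-1)\big(\En u_f\big)^2.
\]
For $c\in[-1,1]$, define the bag loss
\[
\ell_{f,c}=u_f^2+(k-1)(u_f-c)^2\in[0,4k].
\]
Completing the square in $c$ gives
\begin{align}
\En\ell_{f,c}&=\wh L_{\DSQ}(f)+(k-1)\big(c-\En u_f\big)^2,\label{eq:emp}\\
\E\ell_{f,c}&=\cL(f)+(k-1)\big(c-\E u_f\big)^2.\label{eq:pop}
\end{align}
For \eqref{eq:pop}, note that $u_f$ averages $k$ independent copies of $f(x)-y$, so that
\[
k\,\E[u_f^2]-(k-1)(\E u_f)^2=k\Var(u_f)+(\E u_f)^2=\E(f(x)-y)^2=\cL(f).
\]
Minimizing over $c$ therefore recovers the debiased objective on the sample and the classification error in the population.

\subsection{Main Result: Optimistic Rates for Debiased Square Loss}

\begin{theorem}\label{thm:dsq}
For all $\cD$, $\cF$, $n,k\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
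\[
\cL(\wh f_{\DSQ})\le L^\star+8r+8\sqrt{rL^\star}.
\]
\end{theorem}

\begin{proof}
Let $\ell_0=\ell_{f_0,c_0}$ with $c_0=\E u_{f_0}$, so that $\E\ell_0=L_0$ by \eqref{eq:pop}. Let $C$ consist of the $2nk+1$ multiples of $1/(nk)$ in $[-1,1]$. The class
\[
\cG=\{\ell_{f,c}-\ell_0: f\in\cF,\ c\in C\}
\]
has at most $(2nk+1)^{d+1}$ patterns. Both losses lie in $[0,4k]$, so each $g=\ell_{f,c}-\ell_0$ satisfies $|g|\le4k$ and
\[
\E g^2\le4k\,\E[\ell_{f,c}+\ell_0]=4k\,(\E g+2L_0).
\]
Hence Lemma~\ref{lem:rate} applies. Now take $f=\wh f_{\DSQ}$ and $c=\En u_f\in C$. By \eqref{eq:emp},
\[
\En g\le\wh L_{\DSQ}(f)-\wh L_{\DSQ}(f_0)\le0.
\]
By \eqref{eq:pop} and the lemma, $\cL(f)-L_0\le\E g\le8r+8\sqrt{rL_0}$.
\end{proof}

\section{EasyLLP Learning Rule}\label{sec:ez}

For classification loss, the EasyLLP rule $\wh f_{\EZ}$ \citep{busa2023} minimizes over $f\in\cF$ the sample average of
\[
\big(k(\alpha-p)+p\big)(1-\bar f)+\big(k(p-\alpha)+1-p\big)\bar f.
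\]
Up to a term that does not involve $f$, this loss is $-w\bar f$, where
\[
w=2k(\alpha-p)+2p-1=(2y_1-1)+2\sum_{j=2}^k(y_j-p).
\]
The weight $w$ is symmetric in the $k$ examples, and its second expression shows that
\begin{equation}\label{eq:w}
|w|\le2k-1,\qquad\E[w\mid x_1,y_1]=2y_1-1,\qquad\E[w^2\mid x_1,y_1]=1+4(k-1)p(1-p)\le k.
\end{equation}

\subsection{Main Result: Optimistic Rates for EasyLLP}

\begin{theorem}\label{thm:ez}
For all $\cD$, $\cF$, $n,k\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\cL(\wh f_{\EZ})\le L^\star+8r+8\sqrt{rL^\star}.
\]
\end{theorem}

\begin{proof}
For $f\in\cF$, let $h=f_0-f$ and $g=w\bar h$, the loss of $f$ minus the loss of $f_0$. These functions satisfy $|g|\le2k$ and have at most $(2nk+1)^d$ patterns. By symmetry, \eqref{eq:w}, and the identity $\mathbf 1\{f(x)\ne y\}=y-(2y-1)f(x)$,
\[
\E g=\E[w\,h(x_1)]=\E[(2y_1-1)h(x_1)]=\cL(f)-L_0.
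\]
In the same way, since $(\bar h)^2\le\frac1k\sum_j h(x_j)^2$,
\[
\E g^2\le\E[w^2h(x_1)^2]\le k\,\Prob[f(x)\ne f_0(x)]\le k\,(\cL(f)+L_0)=k\,(\E g+2L_0).
\]
For $f=\wh f_{\EZ}$ we have $\En g\le0$, so Lemma~\ref{lem:rate} gives the bound.
\end{proof}

This completes the proof of \eqref{eq:old} for both rules. We turn to the two by-products.

\paragraph{Estimating the Marginal Label Proportion.}
Corollary 1 of \citet{li2024} handles unknown $p$ by estimating it on separate bags. The next result covers that procedure, and also allows the training bags to be reused.

\begin{corollary}\label{cor:plugin}
Let $\wh p$ be the average label proportion of either the $n$ training bags or $n$ fresh bags. Let $\wh f$ be the output of EasyLLP with $\wh p$ in place of $p$. With probability at least $1-2\delta$,
\[
\cL(\wh f)\le L^\star+12r+13\sqrt{rL^\star}.
\]
\end{corollary}

\begin{proof}
We may assume $r\le1$, as the bound is otherwise trivial. Put $\eta=\sqrt r/3\le1/3$. Using $\wh p$ changes $w$ to $w+a$, where $a=2(k-1)(p-\wh p)$. Hoeffding's inequality gives $\Prob[|\wh p-p|>t]\le2e^{-2nkt^2}$. So with probability at least $1-\delta$,
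\[
|a|\le\sqrt{2k\log(2/\delta)/n}\le\eta.
\]

Consider the functions $g=(w\pm\eta)\bar h$, with $h=f_0-f$ and $f\in\cF$. They are bounded by $2k$ in absolute value and have at most $2(2nk+1)^d$ patterns. Write $D=\Prob[f(x)\ne f_0(x)]\le\cL(f)+L_0$. The two computations in the proof of Theorem~\ref{thm:ez} now give
\[
\E g\ge\cL(f)-L_0-\eta D,\qquad\E g^2\le(k+2\eta+\eta^2)D\le2kD.
\]
The first inequality implies $D\le\frac32(\E g+2L_0)$, so Lemma~\ref{lem:rate} applies to this class.

Take $f=\wh f$, so that $\En[(w+a)\bar h]\le0$. This expression is affine in $a$ and $|a|\le\eta$, so $\En g\le0$ for one of the two signs. For that sign,
\[
\cL(\wh f)-L_0\le\E g+\eta D\le\big(1+\tfrac32\eta\big)\E g+3\eta L_0\le12r+13\sqrt{rL_0}.\qedhere
\]
\end{proof}

\section{Empirical Proportional Risk Minimization}\label{sec:eprm}

The rule $\wh f_{\EPRM}$ minimizes $\En\mathbf 1\{u_f\ne0\}$ over $\cF$. Theorem 1 of \citet{li2024} gives it a fast rate under realizability, provided that $k\ge11$, the target error is below $1/(4k)$, and $\cF$ is closed under $f\mapsto1-f$. Lemma~\ref{lem:dev} yields the rate without these conditions.

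\begin{theorem}\label{thm:eprm}
Suppose $L^\star=0$ and $n\ge d\ge1$. With probability at least $1-\delta$,
\[
\cL(\wh f_{\EPRM})\le\frac{120\big(d\log(2enk/d)+\log(1/\delta)\big)}{n}.
\]
In particular, $O\big((d\log(2k/\varepsilon)+\log(1/\delta))/\varepsilon\big)$ bags suffice for error $\varepsilon\in(0,1)$.
\end{theorem}

\begin{proof}
We first show that $\Prob[u_f\ne0]\ge\cL(f)/3$ for every $f$. Let $q$ be the probability of a most likely value of $f(x)-y\in\{-1,0,1\}$. Conditioning on all but one example gives $\Prob[u_f\ne0]\ge1-q$. If that most likely value is $0$, then $1-q=\cL(f)$. Otherwise we also have $\Prob[u_f\ne0]\ge|\E u_f|\ge2q-1$, and $\max\{1-q,2q-1\}\ge1/3$.

Next, any fixed $f$ errs on some training example with probability at most $nk\,\cL(f)$. Since $L^\star=0$, almost surely some member of $\cF$ makes no training error, and so $\wh f_{\EPRM}$ matches every proportion. Apply Lemma~\ref{lem:dev} with $N=(2enk/d)^d$ to the functions $g=\frac12\mathbf 1\{u_f\ne0\}$. The bound follows because $\E g-\E g^2=\frac14\Prob[u_f\ne0]\ge\cL(f)/12$, while $\En g=0$ for $f=\wh f_{\EPRM}$.
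\end{proof}

\section{Discussion}

Both optimistic rates have the same cause. Each rule minimizes an average of bag losses whose differences from a comparator have size $O(k)$ and second moment $O(k)\cdot(\E g+2L_0)$. For the debiased square loss, this becomes visible once the center $c$ is treated as part of the hypothesis.

For EasyLLP with known $p$, the term $\sqrt{k/n}$ cannot be improved. Let $\cF$ consist of the two constant classifiers, and let $2p-1=\sqrt{k/n}$ with $n>k$. The rule returns the worse classifier, with excess error $\sqrt{k/n}$, whenever $\En w<0$. Here $\En w$ has mean $\sqrt{k/n}$ and variance $4p(1-p)k/n$. By the central limit theorem, this event has probability above $0.15$ for fixed $k$ and all large $n$. We do not claim that the dependence on $k$ is optimal in Theorem~\ref{thm:dsq}, whose proof uses only the worst-case range of $\ell_{f,c}$, or in Corollary~\ref{cor:plugin}.

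\end{document}
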